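# Exact Learning Rates of Empirical Feature-Based Regularization Schemes under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least squares regression with a penalty on the coefficients of the empirical features of a bounded kernel, when the noise has only $p\ge2$ bounded conditional moments. We assume a source condition of order $r>0$ and eigenvalues $O(i^{-\alpha})$ with $\alpha>1$. The error is measured in the reproducing kernel Hilbert space norm, at fixed confidence, in the worst case over kernels and distributions.

For every concave regularizer comparable to one power near zero and to another near infinity, we determine the exact power index of the learning rate. No concave regularizer has a better rate than $\ell^1$, even if an oracle chooses it after seeing the sample. Concave regularization can attain the minimax rate if and only if $p\ge2+\frac{\alpha+1}{\alpha(2\alpha r+1)}$. For the SCAD penalty with fixed knots the condition is $p\ge4+\frac{4\alpha}{2\alpha r+1}$. When $\alpha=2$, the loss of SCAD already occurs, up to logarithms, for the kernel $e^{-|x-u|}$ with uniform inputs on $[0,1]$. For $r>1$ we also find the best power index over all regularizers, concave or not. It belongs to one particular bridge penalty, and at $p=2$ it is still below the minimax index.

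**Keywords:** empirical features, concave regularizer, heavy-tailed noise, lower bound, sparsity, SCAD penalty, bridge regression.

## 1. Introduction

Let $K$ be a measurable positive semidefinite kernel on a space $X$, with $K(x,x)\le1$ and a separable reproducing kernel Hilbert space (RKHS) $\mathcal H_K$. Let $\mathbf z=\{(x_j,y_j)\}_{j=1}^m$ be drawn independently from a measure $\rho$ on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho$. Write $K_x=K(\cdot,x)$. The operators

$$L_Kf=\int_Xf(x)K_x\,d\rho_X(x),\qquad L_K^{\mathbf x}f=\frac1m\sum_{j=1}^mf(x_j)K_{x_j}$$

on $\mathcal H_K$ have normalized eigenpairs $(\lambda_i,\phi_i)$ and $(\lambda_i^{\mathbf x},\phi_i^{\mathbf x})$, with nonincreasing eigenvalues in $[0,1]$. The *empirical features* $\phi_i^{\mathbf x}$ form an orthonormal basis of $\mathcal H_K$, which we take to depend on the inputs $\mathbf x$ only.

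Given $\gamma>0$ and a *regularizer* $\Omega:[0,\infty)\to[0,\infty)$ with $\Omega(0)=0$, consider

$$f^{\mathbf z}=\sum_ic_i^{\mathbf z}\phi_i^{\mathbf x},\qquad c^{\mathbf z}\in\arg\min_{c\in\ell^2}\Big\{\frac1m\sum_{j=1}^m\Big(\sum_ic_i\phi_i^{\mathbf x}(x_j)-y_j\Big)^2+\gamma\sum_i\Omega(|c_i|)\Big\}.\tag{1}$$

This scheme includes the kernel projection machine (Blanchard et al., 2004), the $\ell^1$ algorithm of Guo and Zhou (2012), and a kernel form of bridge regression (Frank and Friedman, 1993).

Guo, Fan and Zhou (2016) analyzed (1) for concave $\Omega$ and bounded outputs. They proved sparsity and RKHS error bounds which improve as the exponent $q$ of $\Omega$ at the origin increases to $1$. Their rates are the same for $\ell^1$ and SCAD, since these penalties agree near the origin. Their lower bound applies to all algorithms, so it does not distinguish between regularizers.

We ask how far the boundedness assumption can be relaxed, and what each regularizer can then achieve. Under a moment condition the exact rate depends on $q$, and also on the growth of $\Omega$ at infinity. Below an explicit number of moments, every concave regularizer loses a power of $m$ against spectral cut-off.

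The analysis starts from the separability of (1). Suppose $f_\rho\in\mathcal H_K$, and put $b_i=\langle f_\rho,\phi_i^{\mathbf x}\rangle_K$ and $\eta_j=y_j-f_\rho(x_j)$. For $\lambda_i^{\mathbf x}>0$ define

$$\mu_{ij}=\frac{\phi_i^{\mathbf x}(x_j)}{\sqrt{m\lambda_i^{\mathbf x}}},\qquad \xi_i=\frac1{\sqrt{m\lambda_i^{\mathbf x}}}\sum_{j=1}^m\mu_{ij}\eta_j,\qquad S_i^{\mathbf z}=b_i+\xi_i.\tag{2}$$

The vector $(\mu_{ij})_j$ is a unit eigenvector of the Gramian matrix $\mathbb K$, with eigenvalue $m\lambda_i^{\mathbf x}$. Set $S_i^{\mathbf z}=0$ when $\lambda_i^{\mathbf x}=0$.

**Theorem 1** (Guo, Fan and Zhou, 2016, Theorem 1). *The minimizers in (1) are the sequences whose $i$-th entry minimizes $h_i(c)=\lambda_i^{\mathbf x}(c-S_i^{\mathbf z})^2+\gamma\Omega(|c|)$ over $\mathbb R$ for every $i$.*

All our results hold for every minimizer. Formula (2) shows the source of the difficulty. If an eigenvector with a small eigenvalue concentrates on a few sample points, a single large $\eta_j$ makes $\xi_i$ large. A penalty strong enough to remove this coefficient may also remove part of the signal.

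## 2. Main Results on Learning Rates and Lower Bounds

We state the results here. The general analysis is in Sections 3 and 4, and the examples behind the lower bounds are in Section 5.

### 2.1 Noise and regularizing functions

Fix $\alpha>1$, $p\in[2,\infty)$ and $r,R,D,\sigma>0$. Throughout, $a=1/\alpha$. For a given kernel, let $\mathcal P_p$ be the set of measures $\rho$ satisfying

$$f_\rho=L_K^rg_\rho\quad\text{with }\|g_\rho\|_K\le R,\tag{3}$$

$$\lambda_i\le Di^{-\alpha}\ \text{ for all } i,\qquad \mathbb E\big[|y-f_\rho(x)|^p\mid x\big]\le\sigma^p\ \text{ almost surely}.\tag{4}$$

The benchmark is the minimax index

$$\theta_0=\frac r{2r+1+a}.$$

Spectral cut-off has RKHS error $O(m^{-\theta_0})$ on $\mathcal P_2$, as we recall after Lemma 9. Conversely, if $K$ admits a marginal with $\lambda_i\asymp i^{-\alpha}$, no algorithm has a worst-case error of smaller order, even for bounded outputs (Guo, Fan and Zhou, 2016, Theorem 22). The measures in that theorem satisfy our moment condition once $R$ is decreased.

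By a *concave regularizer* we mean a nonzero concave one. It may be discontinuous at $0$.

**Definition 2.** *A concave regularizer has type $(q,s)\in[0,1]^2$ if there is $C_\Omega\ge1$ such that $\Omega(c)/c^q$ for $0<c\le1$, and $\Omega(c)/c^s$ for $c\ge1$, lie in $[C_\Omega^{-1},C_\Omega]$.*

**Example 1.** The $\ell^q$ regularizer $c^q$, $0<q\le1$, has type $(q,q)$. The indicator of $(0,\infty)$, which gives the kernel projection machine, has type $(0,0)$.

**Example 2.** The SCAD penalty (Fan and Li, 2001) has type $(1,0)$. As in Guo, Fan and Zhou (2016), its knots are fixed and $\gamma$ only multiplies it.

### 2.2 Sparsity and learning rates

Define

$$G_1=\frac{p-1}{p-1+a},\qquad G_2=1-\frac{(2-s)a}p,\qquad G_3=\frac{\alpha s}2+(2-s)\Big(\frac12-\frac1p\Big),$$

$$\theta_1(q)=\frac{r(p-1)}{pr+(p-1+a)\big(1+(2-q)a/2\big)},\qquad \theta_2=\frac{r\min\{G_1,G_2,G_3\}}{1+(2-q)(r+a/2)}.$$

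The power index of a regularizer of type $(q,s)$ turns out to be

$$\theta=\min\{\theta_0,\theta_1(q),\theta_2\}.\tag{5}$$

It is positive unless $s=0$ and $p=2$.

Call $p$ *exceptional* if

$$\frac{p-1+a}p\in\Big\{\frac1{2-q},\frac1{2-s}\Big\}\quad\text{or}\quad\frac12+\frac ap=\frac1{2-s}.$$

There are at most three such values, and none when $q,s\in\{0,1\}$. Put $\ell_m=\log m$ for exceptional $p$, and $\ell_m=1$ otherwise.

**Theorem 3.** *Let $\Omega$ have type $(q,s)$, with $\theta>0$, and let $0<\delta<1$. There are constants $C_1,C_2,m_0$, independent of $K$ and $\rho$, with the following property. If $\rho\in\mathcal P_p$, $m\ge m_0$ and*

$$\gamma=C_1\ell_m\,m^{-\frac\theta r\left(1+(2-q)(r+a/2)\right)},$$

*then with confidence $1-\delta$,*

$$\|f^{\mathbf z}-f_\rho\|_K\le C_2\ell_m\,m^{-\theta},\qquad \#\{i:c_i^{\mathbf z}\ne0\}\le C_2m^{\theta/(\alpha r)}.$$

If $q>0$, then $\theta=\theta_0$ for all large $p$. As a by-product, these regularizers attain the minimax rate for bounded outputs, as asked in Section 2.3 of Guo, Fan and Zhou (2016). Our concern is the range where $\theta<\theta_0$.

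### 2.3 Lower bounds

A direct calculation gives

$$\theta_1(q)\ge\theta_0\iff p\ge p_q:=2+\frac{(2-q)(\alpha+1)}{\alpha(2\alpha r+q)}.\tag{6}$$

**Theorem 4.** *There is a kernel $K_0$ for which the following hold for all large $m$, with $C$ independent of $m$.*

*(a) Let $\Omega$ have type $(q,s)$, with $\theta<\theta_0$. For some $\rho\in\mathcal P_p$, with probability at least $1/4$,*

$$\|f^{\mathbf z}-f_\rho\|_K\ge C^{-1}m^{-\theta}\quad\text{for all }\gamma>0.$$

*(b) Let $p<p_1$. For some $\rho\in\mathcal P_p$, with probability at least $1/4$,*

$$\|f^{\mathbf z}-f_\rho\|_K\ge C^{-1}m^{-\theta_1(1)}\quad\text{for all concave regularizers }\Omega\text{ and all }\gamma>0.$$

Each bound holds on a single event, so it covers cross-validation and even tuning with knowledge of $f_\rho$. The measures depend on $m$. Their noise is symmetric and independent of $x$, and their eigenvalues are a fixed multiple of $i^{-\alpha}$. Each marginal is supported on a compact set on which $K_0$ is continuous.

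Theorems 3 and 4 and the minimax bound show that (5) is exact. In particular, the index of $\ell^q$ increases strictly with $q$ for as long as it is below $\theta_0$.

**Corollary 5.** *In the worst case over kernels and over $\mathcal P_p$:*

*(a) The index of $\ell^1$ is $\min\{\theta_0,\theta_1(1)\}$, and no concave regularizer has a better one. Concave regularization can attain the minimax rate if and only if $p\ge2+\frac{\alpha+1}{\alpha(2\alpha r+1)}$.*

*(b) A regularizer of type $(q,0)$ has index*

$$\min\Big\{\theta_0,\ \frac{r(1-2/p)}{1+(2-q)(r+a/2)}\Big\}.$$

*Thus SCAD attains the minimax rate if and only if $p\ge4+\frac{4\alpha}{2\alpha r+1}$, and the kernel projection machine does so for no finite $p$. Neither is uniformly consistent at $p=2$.*

**Proof.** We have $1-1/p\le G_1\le1-a/p$. For $q=s=1$, we have $G_3-G_2=(\alpha-1)(1/2-a/p)>0$, so $G_1$ is the smallest of the three. Then $p-1+a<p$ gives $\theta_1(1)<\theta_2$. For $s=0$ the smallest is $G_3=1-2/p$, and

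$$\theta_1(q)\ge\frac{r(1-1/p)}{1+r+(2-q)a/2}\ge\theta_2.$$

Now apply Theorems 3 and 4 and (6). ∎

Four moments therefore always suffice for $\ell^1$, and never suffice for SCAD. Table 1 gives some values.

| Regularizer | $p=2$ | $p=3$ | $p=4$ | $p=6$ |
|---|---|---|---|---|
| $\ell^1$ | 0.258 | 0.286 | 0.286 | 0.286 |
| $\ell^{2/3}$ | 0.250 | 0.286 | 0.286 | 0.286 |
| $\ell^{1/3}$ | 0.108 | 0.198 | 0.243 | 0.279 |
| SCAD | 0 | 0.148 | 0.222 | 0.286 |
| Projection machine | 0 | 0.095 | 0.143 | 0.190 |

*Table 1: The index (5) for $\alpha=2$ and $r=1$, where $\theta_0=2/7\approx0.286$.*

The loss described by $G_3$ also occurs for the Sobolev kernel and input distribution used in the simulations of Guo, Fan and Zhou (2016).

**Theorem 6.** *Let $K(x,u)=e^{-|x-u|}$ and let $\rho_X$ be uniform on $[0,1]$, so that $\lambda_i\asymp i^{-2}$ and $\alpha=2$. Fix a symmetric noise law with finite variance, independent of $x$, such that*

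$$\liminf_{u\to\infty}u^p(\log u)^2\,\mathbb P\{|\eta|\ge u\}>0.$$

*Let $\Omega$ have type $(q,s)$, and suppose that*

$$\theta_S:=\frac{rG_3}{1+(2-q)(r+1/4)}<\theta_0.$$

*Then for every large $m$ there is $f_\rho$ satisfying (3) such that, with probability at least $1/4$,*

$$\|f^{\mathbf z}-f_\rho\|_K\ge C^{-1}m^{-\theta_S}(\log m)^{-9r}\quad\text{for all }\gamma>0.$$

Such a noise law can have a finite $p$-th moment. When $s=0$, the bound matches (5) up to logarithms. For instance, with $r=1$ and $p=3$, the index on this kernel is $2/7$ for $\ell^1$ and $4/27$ for SCAD.

### 2.4 Bridge regression and arbitrary regularizers

If $r\le1$, dropping concavity removes the loss: ridge regression attains $\theta_0$ on $\mathcal P_2$ (Appendix C). For $r>1$ and $p$ close to $2$, part of the loss remains for every regularizer.

**Theorem 7.** *Let $r>1$, and put*

$$\bar q=1+\frac{2\alpha+1}{2\alpha r+1}\in(1,2),\qquad\bar\theta=\min\{\theta_0,\theta_1(\bar q)\}.$$

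*(a) Take $\Omega(c)=c^{\bar q}$ and $\gamma=(2/\bar q)m^{-\bar\theta}$. For every kernel, every $\rho\in\mathcal P_p$ and $m\ge2$, with confidence $1-\delta$,*

$$\|f^{\mathbf z}-f_\rho\|_K\le C_\delta\sqrt{\log m}\;m^{-\bar\theta}.$$

*(b) Let $p<p_{\bar q}$ and $K=K_0$. For every large $m$ there is $\rho\in\mathcal P_p$ such that, with probability at least $1/4$, every minimizer of (1), for every regularizer $\Omega$ and every $\gamma>0$, satisfies*

$$\|f^{\mathbf z}-f_\rho\|_K\ge C^{-1}m^{-\bar\theta}.$$

Part (b) assumes no convexity, monotonicity or continuity of $\Omega$.

### 2.5 Connections to other learning algorithms

Minimax rates for linear spectral algorithms in the RKHS norm are given by Blanchard and Mücke (2018). Mollenhauer et al. (2025) show that ridge regression keeps its optimal excess risk rates under a finite moment condition. Theorem 4 shows that, in the RKHS norm, concave regularization is not robust to the same degree.

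Thresholding in the empirical eigenbasis is also studied by Guo et al. (2017), and by Silin and Fan (2022) for prediction under sub-Weibull noise. We know of no earlier rates for concave regularization in (1) under finitely many moments.

Moment requirements are familiar for wavelet thresholding (Hall and Patil, 1996; Averkamp and Houdré, 2005), and the idea that localized basis functions transmit outliers comes from that literature. Han and Wellner (2019) find moment thresholds for least squares under entropy conditions. In (1) the basis is random, and one penalty determines the thresholds at all eigenvalues. This coupling produces the indices $\theta_1$ and $\theta_2$.

## 3. Thresholding Properties of Concave Regularizers

A concave regularizer is positive and continuous on $(0,\infty)$, nondecreasing and subadditive, and $\Omega(u)/u$ is nonincreasing. Hence $\Psi(u)=u^2/\Omega(u)$ is an increasing bijection of $(0,\infty)$, with

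$$T\Psi(u)\le\Psi(Tu)\le T^2\Psi(u)\qquad(T\ge1).\tag{7}$$

Define the threshold $t(\lambda)$ by $\lambda\Psi(t(\lambda))=\gamma$, and write $t_i=t(\lambda_i^{\mathbf x})$. Both $t(\lambda)$ and $\lambda t(\lambda)^2=\gamma\Omega(t(\lambda))$ are nonincreasing in $\lambda$.

Part (a) of the next lemma is a form of Theorem 13 of Guo, Fan and Zhou (2016). Part (b) is a standard thresholding inequality in the manner of Donoho and Johnstone (1994).

**Lemma 8.** *Let $\Omega$ be a concave regularizer. If $\lambda_i^{\mathbf x}=0$, then $c_i^{\mathbf z}=0$. Otherwise:*

*(a) $|c_i^{\mathbf z}-S_i^{\mathbf z}|\le t_i$, and $c_i^{\mathbf z}=0$ whenever $|S_i^{\mathbf z}|<t_i/2$.*

*(b) $(c_i^{\mathbf z}-b_i)^2\le25\min\{b_i^2,t_i^2\}+25\,\xi_i^2\,\mathbf 1\{|\xi_i|\ge t_i/4\}$.*

**Proof.** The case $\lambda_i^{\mathbf x}=0$ follows from Theorem 1. For the rest, drop the indices.

(a) The inequality $h(c)\le h(S)$ and subadditivity give $\lambda(c-S)^2\le\gamma\Omega(|c-S|)$. Hence $|c-S|\le t$. For $u\ne0$,

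$$h(u)-h(0)\ge|u|\Big(\gamma\frac{\Omega(|u|)}{|u|}+\lambda|u|-2\lambda|S|\Big).$$

The first term in the bracket is at least $\lambda t$ if $|u|\le t$, and the second is at least $\lambda t$ otherwise. So $0$ is the only minimizer when $|S|<t/2$.

(b) If $|b|$ and $|\xi|$ are both below $t/4$, then $c=0$. In the other cases use $|c-b|\le t+|\xi|$. ∎

## 4. General Analysis for Upper and Lower Bounds

The constant $C$ and the constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters.

### 4.1 The size of an outlying coefficient

Write $I_\lambda=\{i:\lambda/2<\lambda_i^{\mathbf x}\le\lambda\}$. The contribution of outliers to $\max_{i\in I_\lambda}|\xi_i|$ is governed by the decreasing function $\Xi$ given by

$$\Xi(\lambda)^p=\lambda^{-a}(m\lambda)^{-p/2}\max\{1,m\lambda\}^{1-p/2}.\tag{8}$$

Note that $\Xi(\lambda)^p\le m^{1-p}\lambda^{-(p-1+a)}$, with equality for $\lambda\ge1/m$.

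**Lemma 9.** *For $\rho\in\mathcal P_p$, $0<\lambda\le1$ and $u>0$,*

$$\mathbb E\,\#\{i:\lambda_i^{\mathbf x}>\lambda/2\}\lesssim\lambda^{-a},\qquad \mathbb E\sum_{\lambda_i^{\mathbf x}\le\lambda}b_i^2\lesssim\lambda^{2r}+\frac{\lambda^{-1-a}}m,\tag{9}$$

$$\mathbb E\,\#\{i\in I_\lambda:|\xi_i|\ge u\}\lesssim\Xi(\lambda)^pu^{-p}+\lambda^{-a}e^{-m\lambda u^2/C}.\tag{10}$$

*For $\lambda_i^{\mathbf x}>0$ we also have*

$$\mathbb E[\xi_i^2\mid\mathbf x]\le\frac{\sigma^2}{m\lambda_i^{\mathbf x}},\qquad \mathbb P\{|\xi_i|\ge u\mid\mathbf x\}\lesssim(m\lambda_i^{\mathbf x}u^2)^{-p/2}.\tag{11}$$

The proof is in Appendix A. By (9) and (11), the cut-off estimator $\sum_{\lambda_i^{\mathbf x}>\lambda}S_i^{\mathbf z}\phi_i^{\mathbf x}$ with $\lambda=m^{-\theta_0/r}$ has mean squared error $O(m^{-2\theta_0})$.

We use the scales

$$\nu=m^{-\theta/r},\quad\varepsilon=\nu^r,\quad\tau_0=\nu^{r+a/2},\quad\gamma_0=\nu\tau_0^{2-q},\quad\nu'=\gamma_0\varepsilon^{q-2}=\nu^{1+(2-q)a/2}.\tag{12}$$

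Since $\theta\le\theta_0$, we have

$$\Lambda:=m\nu\tau_0^2\ge1,\qquad \nu^{-1-a}/m\le\varepsilon^2,\qquad \nu'\ge1/m.$$

Let $\psi(u)=u^{2-q}$ for $u\le1$ and $\psi(u)=u^{2-s}$ for $u\ge1$. Then $C_\Omega^{-1}\psi\le\Psi\le C_\Omega\psi$. Put $\tau(\lambda)=\psi^{-1}(\gamma_0/\lambda)$, so that $\tau(\nu)=\tau_0$ and $\tau(\nu')=\varepsilon$. The next lemma explains formula (5).

**Lemma 10.** *We have $\Xi\le\tau$ on $[m^{-\alpha},\nu']$. If $\theta<\theta_0$, some $\lambda\in[m^{-\alpha},1]$ satisfies $\lambda\psi(\Xi(\lambda))=\gamma_0$ and $\Xi(\lambda)\ge\varepsilon$.*

**Proof.** The function $F(\lambda)=\lambda\psi(\Xi(\lambda))$ is continuous and piecewise a power of $\lambda$. Its breakpoints are $1/m$ and $m^{-G_1}$, and $\Xi(m^{-G_1})=1$. Substitution gives

$$F(m^{-G_1})=m^{-G_1},\qquad F(m^{-1})=m^{-G_2},\qquad F(m^{-\alpha})=m^{-G_3}.$$

These three values are at most $\gamma_0$ because $\theta\le\theta_2$. One of them equals $\gamma_0$ if $\theta=\theta_2$, and $\Xi\ge1$ at all three points.

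Likewise, $\theta\le\theta_1(q)$ is equivalent to $\Xi(\nu')\le\varepsilon$, hence to $F(\nu')\le\gamma_0$. Equality holds in both if $\theta=\theta_1(q)$.

Thus $F\le\gamma_0$ on $[m^{-\alpha},\nu']$, which means $\Xi\le\tau$. The equality cases give the second claim. ∎

### 4.2 Proof of Theorem 3

Write $\gamma=C_\Omega T^2\gamma_0$, where $T^2=C_1\ell_m/C_\Omega\ge1$. By (7),

$$T\tau(\lambda)\le t(\lambda)\le C_\Omega^2T^2\tau(\lambda).$$

If $q=0$, then $\theta\le\theta_2<\theta_0$, so in that case $\Lambda$ is a positive power of $m$.

*Step 1: eigenvalues below $\nu'$.* Let $\mathcal B$ be the event that $|\xi_i|\ge t_i/4$ for some $i$ with $0<\lambda_i^{\mathbf x}\le\nu'$.

At most $m$ positive eigenvalues lie below $m^{-\alpha}$. By (11) and the monotonicity of $\lambda t(\lambda)^2$, they contribute at most

$$CT^{-p}\big(\Xi(m^{-\alpha})/\tau(m^{-\alpha})\big)^p\le CT^{-p}$$

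to $\mathbb P(\mathcal B)$.

For the others, sum (10) over $\lambda=2^{-k}\nu'\ge m^{-\alpha}$, $k\ge0$, with $u=T\tau(\lambda)/4$. By Lemma 10, $\Xi/\tau\le1$. On the intervals $[\gamma_0,\nu']$, $[1/m,\gamma_0]$ and $[m^{-\alpha},1/m]$, this ratio is proportional to a power of $\lambda$, with respective exponents

$$\frac1{2-q}-\frac{p-1+a}p,\qquad\frac1{2-s}-\frac{p-1+a}p,\qquad\frac1{2-s}-\frac12-\frac ap.$$

Hence the dyadic sum of $(\Xi/\tau)^p$ is $O(\ell_m)$.

Moreover, $m\lambda\tau(\lambda)^2\ge m\nu'\varepsilon^2=\Lambda\nu^{-qa/2}$, which is a positive power of $m$. The exponential terms therefore sum to $o(1)$. Altogether

$$\mathbb P(\mathcal B)\le C\ell_mT^{-2}+o(1)\le\delta/2$$

when $C_1$ and $m$ are large.

*Step 2: eigenvalues between $\nu'$ and $\nu$.* For $\lambda=2^{-k}\nu\ge\nu'$, $k\ge0$, put $V(\lambda)=\Xi(\lambda)^p\tau(\lambda)^{2-p}$. Then

$$\mathbb E\sum_{i\in I_\lambda}\xi_i^2\,\mathbf 1\{|\xi_i|\ge\tau(\lambda)/4\}\lesssim V(\lambda)+\frac{\lambda^{-1-a}}me^{-m\lambda\tau(\lambda)^2/C}.$$

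This follows by integrating (10) if $p>2$, and from (9) and (11) if $p=2$.

On $[\nu',\nu]$ the function $V$ is proportional to a power of $\lambda$, with

$$V(\nu')\le\varepsilon^2,\qquad V(\nu)=\Lambda^{1-p}\varepsilon^2\tau_0^{p-2}.$$

If its exponent is nonzero, its dyadic sum is $O(\varepsilon^2)$. The exponent can vanish only for $p>2$, and then the sum is $O(\varepsilon^2\tau_0^{p-2}\log m)=O(\varepsilon^2)$.

The exponential terms sum to at most

$$\varepsilon^2\sum_{k\le\log_2m}2^{k(1+a)}\exp\big(-\Lambda2^{kq/(2-q)}/C\big).$$

This is $O(\varepsilon^2)$, by convergence of the series if $q>0$ and by the growth of $\Lambda$ if $q=0$.

*Step 3: error and sparsity.* Define

$$Z=\sum_{\lambda_i^{\mathbf x}>\nu}(\tau_0^2+\xi_i^2)+\sum_{\lambda_i^{\mathbf x}\le\nu}b_i^2+\sum_{\nu'<\lambda_i^{\mathbf x}\le\nu}\xi_i^2\,\mathbf 1\{|\xi_i|\ge t_i/4\}.$$

Lemma 9 and Step 2 give $\mathbb EZ\lesssim\varepsilon^2$. With confidence $1-\delta$, the event $\mathcal B$ fails and $Z\le C\varepsilon^2/\delta$. Lemma 8(b) then gives

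$$\|f^{\mathbf z}-f_\rho\|_K^2\le25C_\Omega^4T^4Z.$$

A nonzero coefficient with $\lambda_i^{\mathbf x}\le\nu$ requires $\max\{|b_i|,|\xi_i|\}\ge t_i/4\ge\tau_0/4$. So there are at most $16Z/\tau_0^2\le C\nu^{-a}/\delta$ nonzero coefficients. ∎

### 4.3 A general lower bound

In this subsection we assume $\lambda_i\asymp i^{-\alpha}$, and that the noise is centered, independent of $x$, and of variance at most $\sigma^2$. The number $\nu$ is now free. The first lemma, proved in Appendix A, says that a large $\gamma$ erases some admissible signal.

**Lemma 11.** *There is a constant $B\ge1$ with the following property. For every $\nu\in[m^{-\theta_0/r},1]$ there is $f_\rho$ satisfying (3) such that, with probability at least $9/10$,*

$$\|f^{\mathbf z}-f_\rho\|_K\ge C^{-1}\nu^r$$

*for all concave regularizers and all $\gamma\ge B^3\nu\Psi(\nu^{r+a/2})$.*

A small $\gamma$, in turn, lets an outlier through. For $L\ge1$, let $\mathcal O(\lambda,L)$ be the event that some $i$ satisfies

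$$\lambda_i^{\mathbf x}\ge\lambda/L\quad\text{and}\quad|\xi_i|\ge\Xi(\lambda)/L.$$

This event does not depend on $f_\rho$.

**Proposition 12.** *Suppose $\mathbb P(\mathcal O(\lambda,L))\ge2/5$. Let $\nu\le1$ and $A\ge1$ be such that $\nu_1:=\nu/(4AB^3L^3)\ge m^{-\theta_0/r}$. Then there is $f_\rho$ satisfying (3) such that, with probability at least $1/4$,*

$$\|f^{\mathbf z}-f_\rho\|_K\ge\min\{C^{-1}\nu_1^r,\ \Xi(\lambda)/(2L)\}$$

*for all $\gamma>0$ and all concave regularizers with*

$$\nu\Psi(\nu^{r+a/2})\le A\lambda\Psi(\Xi(\lambda)).\tag{13}$$

**Proof.** Apply Lemma 11 at $\nu_1$, and intersect its event with $\mathcal O(\lambda,L)$. It remains to treat $\gamma<B^3\nu_1\Psi(\nu_1^{r+a/2})$. For the index $i$ given by $\mathcal O(\lambda,L)$, (13) and (7) yield

$$\gamma<\frac{\lambda\Psi(\Xi(\lambda))}{4L^3}\le\lambda_i^{\mathbf x}\Psi\Big(\frac{\Xi(\lambda)}{2L}\Big).$$

Thus $t_i\le\Xi(\lambda)/(2L)$. By Lemma 8(a), $|c_i^{\mathbf z}-b_i|\ge|\xi_i|-t_i\ge\Xi(\lambda)/(2L)$. ∎

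## 5. Examples

We now exhibit kernels for which $\mathcal O(\lambda,L)$ is likely. Both examples use the following observation.

**Lemma 13.** *Let the noise be symmetric and independent of $x$. Given $\mathbf x$, suppose that each $j$ in a set $J\subset\{1,\dots,m\}$ is assigned a feature $i(j)$ with $|\mu_{i(j),j}|\ge\kappa\sqrt{m\lambda_{i(j)}^{\mathbf x}}$. If $|J|\,\mathbb P\{|\eta|\ge u\}\ge3$, then with conditional probability at least $0.47$, some $j\in J$ has $|\xi_{i(j)}|\ge\kappa u$.*

**Proof.** With probability at least $1-e^{-3}$, some $j\in J$ has $|\eta_j|\ge u$. Take the first such $j$, and condition on all the absolute values and on all the other signs. By (2), at least one of the two signs of $\eta_j$ gives $|\xi_{i(j)}|\ge\kappa u$. ∎

### 5.1 A diagonal kernel

Let $W=\{e^{-v}:v\in\mathbb Q,\ v\ge0\}$ and $X=W\cup\{0\}$. Define

$$K_0(x,u)=x\,\mathbf 1\{x=u\}.$$

The set $W$ is dense in $[0,1]$, and the ratio of two distinct elements of $W$ is irrational.

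**Lemma 14.** *There are constants $D'\le D$ and $L$ with the following property. For all large $m$ and every $\lambda\in[m^{-\alpha},1]$, there are a marginal with $\lambda_i=D'i^{-\alpha}$ and an independent symmetric noise with $\mathbb E|\eta|^p=\sigma^p$, such that $\mathbb P(\mathcal O(\lambda,L))\ge2/5$.*

**Proof.** Put $n=\lceil\lambda^{-a}\rceil$ and $k=\max\{1,m\lambda\}$. Call $\{i:n<i\le2n\}$ the block. Choose distinct $w_i\in W\cap[\bar w_i/2,\bar w_i]$, where $\bar w_i=m\lambda/k$ in the block and $\bar w_i=i^{-(\alpha-1)/2}$ elsewhere. Give $w_i$ the mass $\pi_i=D'i^{-\alpha}/w_i$.

In the block, $4^{-\alpha}D'k\le m\pi_i\le2D'k$. Since $nk\le2m$, the total mass is at most

$$4D'+2D'\sum_ii^{-(1+\alpha)/2}.$$

Fix $D'\le D$ so that this is at most $1$, and put the remaining mass at $0$. As $w_i\to0$, the support is compact and $K_0$ is continuous on it.

The functions $\phi_i=K_0(\cdot,w_i)/\sqrt{w_i}$ are eigenfunctions of $L_K$, with eigenvalues $\pi_iw_i=D'i^{-\alpha}$. If $N_i$ sample points equal $w_i$, then $L_K^{\mathbf x}\phi_i=(N_iw_i/m)\phi_i$. The positive empirical eigenvalues are distinct, so their features are the $\phi_i$, up to sign. The noise coefficient of $\phi_i$ is

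$$\frac1{N_i\sqrt{w_i}}\sum_{j:\,x_j=w_i}\eta_j.\tag{14}$$

Let $M=m\sum_{n<i\le2n}\pi_i$. Then $M\asymp nk\ge m^a$, so with probability tending to one at least $M/2$ sample points fall in the block. Block atoms with $N_i<m\pi_i/8$ hold at most $M/8$ of them. Block atoms with $N_i>320k$ hold, in expectation, at most

$$\sum_{n<i\le2n}\frac{\mathbb EN_i^2}{320k}\le\frac M{160}$$

points, hence at most $M/8$ with probability at least $0.95$. Thus, with probability at least $0.9$, the set $J$ of sample points in the remaining block atoms has $|J|\ge M/4$.

These atoms have empirical eigenvalues at least $\pi_iw_i/8\gtrsim\lambda$. For them, the factor in (14) is at least $\kappa=(320\sqrt{m\lambda k})^{-1}$.

Let $u=\sigma(M/12)^{1/p}$, and let $\eta$ equal each of $\pm u$ with probability $6/M$, and $0$ otherwise. Then

$$\kappa u\asymp(nk)^{1/p}(m\lambda k)^{-1/2}\asymp\Xi(\lambda).$$

Lemma 13 applies, and $0.9\cdot0.47>2/5$. The feature that it produces belongs to the block. ∎

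**Proof of Theorem 4.** (a) Take $\nu$ from (12) and $\lambda$ from the second part of Lemma 10. Then (13) holds with $A=C_\Omega^2$. Since $\theta<\theta_0$, we have $\nu_1\ge m^{-\theta_0/r}$ for large $m$. Lemma 14 and Proposition 12 give an error of at least $\varepsilon/C$.

(b) Use (12) with $q=1$ and $\theta=\theta_1(1)<\theta_0$. Take $\lambda=\nu'=\nu^{1+a/2}$, so that $\Xi(\lambda)=\varepsilon=\nu^{-a/2}\tau_0$. For every concave regularizer, (7) gives

$$\lambda\Psi(\Xi(\lambda))\ge\lambda\nu^{-a/2}\Psi(\tau_0)=\nu\Psi(\tau_0).$$

So (13) holds with $A=1$ for all of them, and we conclude as in (a). ∎

### 5.2 The Sobolev kernel

Here the eigenfunctions of $L_K$ are sinusoids. Nevertheless, many eigenvectors of $\mathbb K$ concentrate on pairs of unusually close sample points.

**Lemma 15.** *Let $K(x,u)=e^{-|x-u|}$, with uniform inputs on $[0,1]$. With probability tending to one, there are at least $m/(2\log^2m)$ indices $j$ for which some $i$ satisfies*

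$$|\mu_{ij}|\ge1/4\quad\text{and}\quad\lambda_i^{\mathbf x}\asymp(m\log m)^{-2}.$$

The proof is in Appendix B.

**Proof of Theorem 6.** Apply Lemma 13 to these indices, with $\kappa=\sqrt m/C$ and $u=m^{1/p}/\log^3m$. This is possible because

$$|J|\,\mathbb P\{|\eta|\ge u\}\gtrsim(\log m)^{3p-4}\to\infty.$$

Since $\Xi(m^{-2})=m^{1/p+1/2}$, we obtain $\mathbb P(\mathcal O(m^{-2},L))\ge2/5$ with $L=C\log^3m$.

For $\lambda=m^{-2}$ and $\nu=m^{-\theta_S/r}$,

$$\nu\psi(\nu^{r+1/4})=m^{-G_3}=\lambda\psi(\Xi(\lambda)).$$

Proposition 12 therefore applies with $A=C_\Omega^2$ and $\nu_1\asymp\nu/\log^9m$. As $\Xi(\lambda)/L\to\infty$, it gives the stated bound. ∎

## Appendix A. Proofs of Lemmas 9 and 11

**Proof of Lemma 9.** Let $Q$ be the orthogonal projection onto the complement of $\phi_1,\dots,\phi_n$. The variational principle gives

$$\sum_{i>n}\lambda_i^{\mathbf x}\le\operatorname{tr}(QL_K^{\mathbf x}),$$

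and the right side has mean $\sum_{i>n}\lambda_i\lesssim n^{1-\alpha}$. So the expected count in (9) is at most $n+Cn^{1-\alpha}/\lambda$. Take $n=\lceil\lambda^{-a}\rceil$.

For the second bound we split the spectrum as in Lemma 20 of Guo, Fan and Zhou (2016). Let $P$ project onto the features with $\lambda_i^{\mathbf x}\le\lambda$. If $\lambda_j>2\lambda$, then

$$\frac{\lambda_j^2}4\|P\phi_j\|_K^2\le\sum_i(\lambda_j-\lambda_i^{\mathbf x})^2\langle\phi_j,\phi_i^{\mathbf x}\rangle_K^2=\|(L_K-L_K^{\mathbf x})\phi_j\|_K^2.$$

For every fixed $f\in\mathcal H_K$, independence and $K(x,x)\le1$ give

$$\mathbb E\|(L_K-L_K^{\mathbf x})f\|_K^2\le\langle f,L_Kf\rangle_K/m.\tag{15}$$

Hence $\mathbb E\|P\phi_j\|_K^2\le2/(m\lambda)$ for each of the $O(\lambda^{-a})$ indices with $\lambda_j>2\lambda$. By (3) and the Cauchy–Schwarz inequality,

$$\|Pf_\rho\|_K\le R(2\lambda)^r+R\Big(\sum_{\lambda_j>2\lambda}\|P\phi_j\|_K^2\Big)^{1/2}.$$

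This proves (9).

The Fuk–Nagaev inequality (Nagaev, 1979, Corollary 1.8) states that, for independent centered variables $Y_j$ and $p\ge2$,

$$\mathbb P\Big\{\Big|\sum_jY_j\Big|\ge v\Big\}\le C_pv^{-p}\sum_j\mathbb E|Y_j|^p+2\exp\Big(-\frac{v^2}{C_p\sum_j\mathbb EY_j^2}\Big).$$

Apply it conditionally on $\mathbf x$, with $Y_j=\mu_{ij}\eta_j$ and $v=u\sqrt{m\lambda_i^{\mathbf x}}$. Since $\sum_j\mu_{ij}^2=1$ and $|\phi_i^{\mathbf x}|\le1$,

$$\sum_j|\mu_{ij}|^p\le\max\{1,m\lambda_i^{\mathbf x}\}^{1-p/2}.$$

Together with the count in (9), this gives (10). It also gives the tail bound in (11), because $e^{-v^2/C}\lesssim v^{-p}$. The variance bound is immediate from (2). ∎

**Proof of Lemma 11.** Put $n=\lceil\nu^{-a}\rceil$ and $\tau_0=\nu^{r+a/2}$. With independent random signs $\epsilon_j$, let

$$f_\rho=\beta\sum_{n<j\le2n}\epsilon_j\phi_j,\qquad\beta=R\lambda_{2n}^r/\sqrt n\asymp\tau_0.$$

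Every choice of signs satisfies (3), and $\|f_\rho\|_K^2=n\beta^2\asymp\nu^{2r}$.

Call $i$ *hidden* if $\lambda_i^{\mathbf x}=0$, or if

$$\lambda_i^{\mathbf x}\le B\nu,\qquad|b_i|<B\tau_0/4,\qquad\lambda_i^{\mathbf x}\xi_i^2<B^3\nu\tau_0^2/16.$$

This definition involves neither $\Omega$ nor $\gamma$. Suppose $\gamma\ge B^3\nu\Psi(\tau_0)$. Then $t(B\nu)\ge B\tau_0$ by (7). For $0<\lambda_i^{\mathbf x}\le B\nu$, monotonicity gives $t_i\ge B\tau_0$ and $\lambda_i^{\mathbf x}t_i^2\ge B^3\nu\tau_0^2$. By Lemma 8(a), every hidden index has $c_i^{\mathbf z}=0$.

We bound the expected sum of $b_i^2$ over the indices violating each condition.

1. For the first condition, it is at most $\mathbb E\langle f_\rho,L_K^{\mathbf x}f_\rho\rangle_K/(B\nu)\lesssim n\beta^2/B$.
2. Averaging over the signs gives $\mathbb E_\epsilon b_i^2\le\beta^2$ and $\mathbb E_\epsilon b_i^4\le3\beta^2\,\mathbb E_\epsilon b_i^2$. For the second condition the sum is thus at most $48n\beta^4/(B\tau_0)^2\lesssim n\beta^2/B^2$.
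3. Given $\mathbf x$ and the signs, the third condition fails with probability at most $16\sigma^2/(B^3m\nu\tau_0^2)\le16\sigma^2/B^3$. It contributes at most $16\sigma^2n\beta^2/B^3$.

For large $B$ the total is at most $n\beta^2/20$. By Markov's inequality, for some fixed choice of signs, the hidden indices carry at least half of $\|f_\rho\|_K^2$ with probability at least $9/10$. ∎

## Appendix B. Proof of Lemma 15

The inverse Gramian matrix describes a disordered harmonic chain. Localization in such chains is well known; see Bernardin et al. (2019) and the references there. We give a direct proof of the case we need, using the averaging idea of Wegner (1981).

Order the sample points, and let $\Delta_1,\dots,\Delta_{m-1}$ be the gaps between them. Put $H=\mathbb K^{-1}$ and $g(\Delta)=1/(2\sinh\Delta)$. The standard tridiagonal formula for this inverse reads

$$v^THv=\frac{v_1^2+v_m^2}2+\sum_{k=1}^{m-1}\Big[g(\Delta_k)(v_k-v_{k+1})^2+\frac{\tanh(\Delta_k/2)}2(v_k^2+v_{k+1}^2)\Big].\tag{16}$$

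Let $h=1/(m\log^2m)$ and $l=\lceil\log m\rceil$, with $m$ large.

*Step 1: many isolated pairs.* Call a gap *short* if it lies in $[h,2h]$. Call a short gap *isolated* if there are $l+1$ gaps on each side of it, all of length at least $100h$.

One gap has density $m(1-u)^{m-1}$, and two gaps have joint density at most $m^2$. By the second moment method, the number of short gaps divided by $m^2h$ tends to $1$ in probability. The expected number of short gaps that are not isolated is $O(lm^3h^2+lmh)=o(m^2h)$.

*Step 2: an approximate eigenvector.* Let $\Delta_k$ be isolated. The principal submatrix of $H$ on $\{k-l,\dots,k+l+1\}$ equals

$$g(\Delta_k)dd^T+H_0,\qquad d=e_k-e_{k+1}.$$

By (16), $H_0$ is tridiagonal and positive semidefinite, with $\|H_0\|\le4/(200h)+1\le1/(40h)$.

The top eigenvalue $E$ of the submatrix therefore satisfies

$$\frac2{5h}\le2g(\Delta_k)\le E\le\frac2h,\qquad\|H_0\|\le\frac E{16}.$$

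It is simple, since the other eigenvalues are at most $\|H_0\|$. Let $v$ be a unit eigenvector. From $g(\Delta_k)(d^Tv)^2\ge15E/16$ we get

$$(v_k-v_{k+1})^2\ge15/8,\qquad|v_{k+1}|>1/3.$$

Furthermore,

$$v=\frac{g(\Delta_k)\,d^Tv}E\sum_{n\ge0}(H_0/E)^nd.$$

Only the terms with $n\ge l$ reach the two end entries, so these entries are at most $2\cdot16^{-l}$ in absolute value. Extending $v$ by zero gives $\|(H-E)v\|\le1/m$.

*Step 3: few resonances.* Let $x_j$ be the right endpoint of the gap. Let $H'$ be the inverse Gramian matrix of the sample without $x_j$, padded with a zero row and column. Call the gap *resonant* if $E$ is within distance $1$ of an eigenvalue of $H'$.

Fix all sample points except $x_j$. This fixes the spectrum of $H'$. The positions at which $x_j$ is the right endpoint of an isolated gap form at most $m$ intervals. On each of them, differentiation of the simple eigenvalue $E$ gives

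$$\frac{dE}{dx_j}=g'(\Delta_k)(v_k-v_{k+1})^2-g'(\Delta_{k+1})(v_{k+1}-v_{k+2})^2+O(1)\le-\frac1{10h^2}.$$

Here we used $-g'(\Delta_k)\ge1/(9h^2)$ and $|g'(\Delta_{k+1})|\le(100h)^{-2}$.

The resonant positions in each interval thus have measure at most $20mh^2$. Summing over the intervals and over $j$, the expected number of resonant gaps is at most $20m^3h^2=o(m^2h)$.

*Step 4: a true eigenvector.* With probability tending to one, at least $m^2h/2$ gaps are isolated and not resonant. Fix one of them. By the block inversion formula, $H-H'$ has rank one. By interlacing, $H$ has at most one eigenvalue in $[E-1,E+1]$, counted with multiplicity.

By Step 2, the component of $v$ outside this spectral window has norm at most $1/m$. Hence the window contains exactly one eigenvalue, and it has a unit eigenvector within $2/m$ of $v$. The entry of this eigenvector at $x_j$ is at least $1/4$ in absolute value. Its eigenvalue for $\mathbb K$ is $m\lambda_i^{\mathbf x}\asymp h$. ∎

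## Appendix C. Proof of Theorem 7

Write $q=\bar q$, and use the scales (12) with $\theta=\bar\theta$. The definition of $\bar q$ gives

$$\gamma_0=\varepsilon,\qquad\nu'=\varepsilon^{q-1},\qquad2r(q-1)-a(2-q)=2.$$

As in Lemma 10, $\Xi(\nu')\le\varepsilon$, with equality if $p\le p_q$.

**(a)** We may replace $p$ by $\min\{p,p_q\}$, which does not change $\bar\theta$. By (6), we then have $p-2<(2-q)(1+a)$, and hence

$$\omega:=p-(2-q)(p-1+a)\in(0,2).$$

For $\lambda_i^{\mathbf x}>0$ we have $c_i^{\mathbf z}=T_i(S_i^{\mathbf z})$, where $T_i$ is the inverse of

$$c\mapsto c+(\gamma_0/\lambda_i^{\mathbf x})|c|^{q-1}\operatorname{sgn}c.$$

The map $T_i$ is odd and $1$-Lipschitz. Therefore

$$|c_i^{\mathbf z}-b_i|\le\min\Big\{|\xi_i|+\frac{\gamma_0}{\lambda_i^{\mathbf x}}|b_i|^{q-1},\ \ 2|b_i|+|T_i(\xi_i)|\Big\}.$$

For $\lambda_i^{\mathbf x}=0$ the error is $|b_i|$.

Use the first bound when $\lambda_i^{\mathbf x}>\nu$. The noise contributes $O(\varepsilon^2)$ to the expected squared error. For $\lambda=2^{-k}\in[\nu,1]$, Hölder's inequality and (9) give

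$$\mathbb E\sum_{i\in I_\lambda}|b_i|^{2q-2}\lesssim\lambda^{-a(2-q)+2r(q-1)}=\lambda^2.$$

So the shrinkage terms contribute $O(\varepsilon^2\log m)$.

Use the second bound when $0<\lambda_i^{\mathbf x}\le\nu$. In view of (9), it remains to control $Y=\sum T_i(\xi_i)^2$, summed over these indices. Put $\lambda_u=\gamma_0u^{q-2}$. For $i\in I_\lambda$, the inequality $|T_i(\xi_i)|>u$ implies $|\xi_i|>u\max\{1,\lambda_u/\lambda\}$.

Sum (10) over $\lambda=2^{-k}\nu$, $k\ge0$, using $\Xi(\lambda)^p\le m^{1-p}\lambda^{-(p-1+a)}$. The polynomial terms decay geometrically on both sides of $\lambda_u$. Their sum is therefore at most

$$Cm^{1-p}\lambda_u^{-(p-1+a)}u^{-p}\le C(\varepsilon/u)^\omega.$$

The exponential terms, integrated against $2u\,du$, give at most

$$C\sum_\lambda\lambda^{-a}\Big(\frac\lambda{m\gamma_0^2}\Big)^{1/(q-1)}\lesssim\nu^{-a}\tau_0^2=\varepsilon^2.$$

It follows that, for $U>0$,

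$$\mathbb P\{Y>U^2\}\le U^{-2}\,\mathbb E\sum\min\{T_i(\xi_i)^2,U^2\}\lesssim(\varepsilon/U)^\omega+(\varepsilon/U)^2.$$

Take $U=C_\delta\varepsilon$, and apply Markov's inequality to the other terms. This proves (a).

**(b)** We use a staircase signal, whose accurate recovery forces the penalty to grow slowly. Take the marginal and noise of Lemma 14 at $\lambda=\nu'$, and index the features by their atoms. With probability at least $2/5$, a feature $o$ in the block has

$$\lambda_o^{\mathbf x}\ge\nu'/L,\qquad|\xi_o|\ge\varepsilon/L.$$

For a constant $A$, put

$$d=\lceil A\varepsilon^{-1/(2\alpha r+1)}\rceil,\qquad\beta=R(2^{-\alpha}D')^rd^{-(2\alpha r+1)}.$$

Since $\nu'=\varepsilon^{(2\alpha+1)/(2\alpha r+1)}$, we can fix $A$ so large that

$$2\beta\le\varepsilon/L,\qquad8D'd^{-(2\alpha+1)}<\nu'/L.\tag{17}$$

Then $\beta\asymp\varepsilon$.

Divide $\{i:d^2<i\le2d^2\}$ into $d$ groups of size $d$. Give $f_\rho$ the coefficient $k\beta/d$ on the $k$-th group, and zero elsewhere. This function satisfies (3). The block starts at $n\asymp d^{2+a}$, so $b_o=0$ for large $m$.

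The eigenvalues on the groups have order $d^{-2\alpha}$, which exceeds $\nu$ by a positive power of $m$. By Chernoff's bound, with probability tending to one, all these atoms satisfy $\lambda_i/2\le\lambda_i^{\mathbf x}\le2\lambda_i$. On this event, the sum of $\xi_i^2$ over the groups has conditional mean

$$O(d^{2+2\alpha}/m)=o(\nu^{-1-a}/m)=o(\varepsilon^2).$$

So this sum is at most $\beta^2/16$ with probability tending to one. For large $m$, all the above events hold together with probability at least $1/4$.

On their intersection, suppose that some $\Omega$ and $\gamma$ give an error of at most $\beta/4$. Write $e_i=c_i^{\mathbf z}-b_i$, and choose in the $k$-th group an index $i_k$ minimizing $e_i^2+\xi_i^2$. Then

$$\sum_{k=1}^d(e_{i_k}^2+\xi_{i_k}^2)\le\frac{\beta^2}{8d}.$$

Put $u_k=c_{i_k}^{\mathbf z}$, with $u_0=0$ and $e_{i_0}=0$. Comparing $u_k$ with $u_{k-1}$ in the minimization of $h_{i_k}$ gives

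$$\gamma\Omega(|u_k|)-\gamma\Omega(|u_{k-1}|)\le2D'd^{-2\alpha}\big(e_{i_{k-1}}-\beta/d-\xi_{i_k}\big)^2.$$

Summing over $k$, we obtain

$$\gamma\Omega(|u_d|)\le8D'd^{-(2\alpha+1)}\beta^2.$$

On the other hand, $3\beta/4\le u_d\le5\beta/4$, while $|c_o^{\mathbf z}|\le\beta/4$ and $|S_o^{\mathbf z}|\ge2\beta$. Comparing $c_o^{\mathbf z}$ with $u_d\operatorname{sgn}S_o^{\mathbf z}$ in the minimization of $h_o$, and using $\Omega\ge0$, gives

$$\gamma\Omega(|u_d|)\ge\lambda_o^{\mathbf x}\Big[\big(|S_o^{\mathbf z}|-\tfrac\beta4\big)^2-\big(|S_o^{\mathbf z}|-\tfrac{3\beta}4\big)^2\Big]\ge\frac{\nu'\beta^2}L.$$

The last two displays contradict (17). Hence every minimizer has error greater than $\beta/4\asymp m^{-\bar\theta}$. ∎

Finally, we verify the standard fact about ridge regression quoted in Section 2.4. Let $r\le1$, $\Omega(c)=c^2$ and $\gamma=\nu=m^{-\theta_0/r}$. By (9) and (11), the variance is $O(\nu^{-1-a}/m)=O(\nu^{2r})$. The resolvent identity bounds the norm of the bias by

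$$R\nu^r+\|(L_K-L_K^{\mathbf x})(L_K+\nu)^{-1}f_\rho\|_K.$$

By (15), the last term has second moment at most $R^2/(m\nu)\le R^2\nu^{2r}$.
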